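\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\def\X{{\mathbb{X}}}
\def\Y{{\mathbb{Y}}}
\def\A{{\mathbb{A}}}
\def\G{{\mathbb{G}}}
\def\Sp{{\mathbb{S}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[A short proof of envelope theorems]{A short proof of the envelope theorems of Blot and Yilmaz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the envelope theorem of Blot and Yilmaz for Static Optimization in normed spaces, and of its counterpart in Calculus of Variations. A right inverse of the differential of the constraints yields both the existence and the continuity of the multipliers, so that no multiplier rule has to be quoted. The proof removes the assumption on the dual space from the first theorem and a measurability assumption from the second.
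\end{abstract}

\maketitle

\section{Introduction}
We study how the value $V(\pi)$ depends on the parameter $\pi$ in the static problem
\[
(\mathcal{M}, \pi)
\left\{
\begin{array}{rl}
\text{Maximize} & f(x, \pi) \text{ over } x\in\G\\
\text{subject to} & g_i(x, \pi) \geq 0 \quad (1\le i\le k),\\
 & h_j(x, \pi) = 0 \quad (1\le j\le \ell),
\end{array}
\right.
\]
and in the variational problem
\[
(\mathcal{V}, \pi)
\left\{
\begin{array}{rl}
\text{Maximize} & \int_0^T L(t,x(t), x'(t), \pi)\, dt \text{ over } x\in C^1([0,T],M)\\[1mm]
\text{subject to} & x(0) = a_0,\ x(T) = a_T,\\[1mm]
 & \int_0^T \mathfrak{g}_i(t, x(t), x'(t), \pi)\, dt \geq 0 \quad (1\le i\le k),\\[1mm]
 & \int_0^T \mathfrak{h}_j(t, x(t), x'(t), \pi)\, dt = 0 \quad (1\le j\le \ell).
\end{array}
\right.
\]
Envelope theorems identify the derivative of $V$ with the partial derivative of the Lagrangian in $\pi$; see \cite{MS} for their role in economics. Blot and Yilmaz \cite[Theorems 3.1 and 5.1]{BY} obtained such theorems for Hadamard differentiable data, with no regularity hypothesis on the multipliers. They went on to Optimal Control in \cite{BY2}.

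Their argument takes the multipliers from the rule of Yilmaz \cite[Theorem 2.2]{Yi}, which is proved with a fixed point theorem and a separation theorem. It then shows that the multipliers are continuous through three lemmas, centred on a Gram--Schmidt process with a parameter. This process needs a continuous inner product on the dual space. For $(\mathcal{M},\pi)$ such an inner product is assumed. For $(\mathcal{V},\pi)$ it is constructed from the Riesz--Markov representation by functions of bounded variation.

The proof below rests on one formula. Let $a(\pi)$ and $A(\pi)$ be the differentials in $x$, at the solution, of the criterion and of the vector of constraints, and let $R_0$ be a right inverse of $A(\pi_0)$. We \emph{define}
\[
\nu(\pi):=-a(\pi)R_0\,\bigl(A(\pi)R_0\bigr)^{-1}.
\]
This row vector is visibly continuous in $\pi$, and a single inequality, obtained from Brouwer's theorem, shows that it satisfies all the Karush--Kuhn--Tucker conditions. Separation, orthogonalization and the study of the dual space are no longer needed. We recover all the conclusions of both theorems, without the assumptions called (A{\sc dua}) and (B{\sc int}4) in \cite{BY}. Brouwer's theorem is the only nonelementary tool in the static case, and it is itself a consequence of the theorem to be proved (Remark \ref{rem:brouwer}).

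Several ideas come from earlier work. The use of Brouwer's theorem for constraints which are differentiable at a single point is found in Halkin \cite{Ha} and Michel \cite{Mi}, and later in \cite{Bl,Yi}. Solving for the multipliers with an invertible block of the Jacobian matrix is classical in finite dimension. In normed spaces, May \cite{Ma} uses a biorthogonal family, that is, a right inverse, to prove the multiplier rule for $C^1$ data without a parameter. From \cite{BY} we keep the observation that a constraint with a nonzero multiplier remains active, and the use of dominated convergence and of the du Bois-Reymond lemma for $(\mathcal{V},\pi)$.

Section 2 fixes the notation. The static results are stated in Section 3 and proved in Section 4. Section 5 deals with Calculus of Variations.

\section{Notation and Preliminaries}
Normed spaces are real, and products carry the sum of the norms. The Euclidean norm of $\R^d$ is $|\cdot|$, its canonical basis is $(e_i)$, and linear forms on $\R^d$ are row vectors. Open balls are written $B(x,\rho)$.

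\subsection{Notions of differentiability}
Let $\varphi$ map an open subset of a normed space into a normed space. We put $D_G^+\varphi(x;v):=\lim_{\theta\to0+}\theta^{-1}(\varphi(x+\theta v)-\varphi(x))$. If this limit exists for every $v$ and is linear and continuous in $v$, it defines the G\^ateaux differential $D_G\varphi(x)$. A continuous linear map $D_H\varphi(x)$ is the Hadamard differential if
\[
\theta_q^{-1}\bigl(\varphi(x+\theta_qv_q)-\varphi(x)\bigr)\to D_H\varphi(x)v
\quad\text{whenever }\theta_q\to0+\text{ and }v_q\to v.
\]
In that case, for every compact set $Z$ of directions,
\begin{equation}\label{eq:unif}
\lim_{\theta\to0+}\ \sup_{v\in Z}\,\bigl\|\theta^{-1}\bigl(\varphi(x+\theta v)-\varphi(x)\bigr)-D_H\varphi(x)v\bigr\|=0,
\end{equation}
since a sequence $(\theta_q,v_q)$ violating \eqref{eq:unif} would have a subsequence along which $v_q$ converges. We write $D_F$ for Fr\'echet differentials, and $D_{H,1}$, $D_{H,(2,3)}$, etc.\ for Hadamard differentials in the indicated variables.

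\subsection{Two classical results}
\emph{Brouwer's theorem} says that every continuous map of the closed unit ball of $\R^\ell$ into itself has a fixed point. The \emph{du Bois-Reymond lemma} \cite[Lemma 1.8]{BGH} says that an integrable function $\varphi:[0,T]\to\R$ is constant almost everywhere if $\int_0^T\varphi z'\,dt=0$ for all $z\in C_c^\infty(]0,T[)$.

\section{Static Optimization}
In $(\mathcal{M},\pi)$, the set $\G$ is open in a normed space $\X$, the parameter lies in a normed space $\Y$, and $f$, $g_i$, $h_j$ are real functions on $\G\times\Y$. We fix $\pi_0\in\Y$. The conditions below are those of \cite{BY}, with the same labels; $\psi$ stands for each of the functions $f$, $g_i$, $h_j$.

\smallskip\noindent\underline{\bf Conditions on the solutions.}\\
{\bf (A{\sc sol}1)} $(\mathcal{M},\pi)$ has a solution $\underline{x}(\pi)$ for each $\pi$ in an open set $P\ni\pi_0$.\\
{\bf (A{\sc sol}2)} $D_G^+\underline{x}(\pi_0;\varpi)$ exists for a given $\varpi\in\Y$.\\
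{\bf (A{\sc sol}2-bis)} $D_G^+\underline{x}(\pi_0;\varpi)$ exists for every $\varpi\in\Y$.\\
{\bf (A{\sc sol}2-ter)} $D_G^+\underline{x}(\pi;\varpi)$ exists for every $(\pi,\varpi)\in P\times\Y$.

\smallskip\noindent\underline{\bf Conditions on the criterion and the constraints.}\\
{\bf (A{\sc fon}1)} $\psi$ is Hadamard differentiable at $(\underline{x}(\pi_0),\pi_0)$, and $\pi\mapsto D_{H,1}\psi(\underline{x}(\pi),\pi)$ is defined and continuous on $P$.\\
{\bf (A{\sc fon}2)} $\psi$ is Hadamard differentiable at $(\underline{x}(\pi),\pi)$ for every $\pi\in P$, and $\pi\mapsto D_{H,2}\psi(\underline{x}(\pi),\pi)$ is continuous on $P$.

\smallskip\noindent\underline{\bf Conditions on the constraints alone.}\\
{\bf (A{\sc con}1)} For $\pi\in P$, each $h_j(\cdot,\pi)$ is continuous on some neighborhood of $\underline{x}(\pi)$.\\
{\bf (A{\sc con}2)} The $k+\ell$ forms $D_{H,1}g_i(\underline{x}(\pi_0),\pi_0)$, $D_{H,1}h_j(\underline{x}(\pi_0),\pi_0)$ are linearly independent.

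\smallskip
Put $m:=k+\ell$ and $c:=(g_1,\dots,g_k,h_1,\dots,h_\ell)$. The entries of a row vector $\nu=(\lambda_1,\dots,\lambda_k,\mu_1,\dots,\mu_\ell)$ are \emph{Karush--Kuhn--Tucker multipliers} at $\underline{x}(\pi)$ if
\[
D_{H,1}(f+\nu c)(\underline{x}(\pi),\pi)=0,\qquad \lambda_i\ge0,\qquad\lambda_i\,g_i(\underline{x}(\pi),\pi)=0\quad(1\le i\le k).
\]

\begin{theorem}[Envelope Theorem]\label{th:static}
Assume {\rm (A{\sc sol}1), (A{\sc fon}1), (A{\sc con}1)} and {\rm (A{\sc con}2)}. For $\pi$ in an open neighborhood $Q\subset P$ of $\pi_0$, the multipliers $\lambda_i(\pi)$, $\mu_j(\pi)$ at $\underline{x}(\pi)$ exist, are unique, and depend continuously on $\pi$. Wherever the differentials exist, set
\[
E(\pi):=D_{H,2}f+\sum_{i=1}^k\lambda_i(\pi)D_{H,2}g_i+\sum_{j=1}^{\ell}\mu_j(\pi)D_{H,2}h_j\ \in\Y^*,
\]
all of them being taken at $(\underline{x}(\pi),\pi)$.
\begin{itemize}
\item[{\bf (i)}] Under {\rm (A{\sc sol}2)}, $D_G^+V(\pi_0;\varpi)$ exists and equals $E(\pi_0)\varpi$.
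\item[{\bf (ii)}] Under {\rm (A{\sc sol}2-bis)}, $D_GV(\pi_0)$ exists and equals $E(\pi_0)$.
\item[{\bf (iii)}] Under {\rm (A{\sc sol}2-ter)} and {\rm (A{\sc fon}2)}, $V$ is Fr\'echet $C^1$ on $Q$ and $D_FV=E$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:affine}
Theorem \ref{th:static} remains true when $\G$ is open in an affine subspace $\A\subset\X$ with direction $\Sp$, the increments of $x$ and the derivatives of $\underline{x}$ being taken in $\Sp$.
\end{corollary}

\begin{remark}
Theorem 3.1 of \cite{BY} asserts (i)--(iii) under the further condition (A{\sc dua}) that $\X^*$ carries a continuous inner product. That condition excludes some spaces, such as $\X=\ell^1(\Gamma)$ with $\Gamma$ uncountable. Indeed, a continuous inner product on $\ell^\infty(\Gamma)$ satisfies $(u\mid u)\le\kappa\|u\|_\infty^2$ for some $\kappa$. Averaging over the signs in $u=\sum_{\gamma\in J}\pm 1_{\{\gamma\}}$ gives $\sum_{\gamma\in J}(1_{\{\gamma\}}\mid 1_{\{\gamma\}})\le\kappa$ for every finite $J\subset\Gamma$. This is impossible for uncountably many positive numbers.
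\end{remark}

\section{Proofs of the results of Section 3}
\subsection{Multipliers from a right inverse}
In this subsection the parameter is fixed and omitted. We write $c=(g,h)$ and $K:=\R_+^k\times\{0\}\subset\R^m$, so that the constraints read $c(x)\in K$.

\begin{lemma}\label{lem:mult}
Let $x$ maximize $f$ on $c^{-1}(K)$. Suppose that $a:=D_Hf(x)$ and $A:=D_Hc(x)$ exist, that $h$ is continuous on a neighborhood of $x$, and that $R:\R^m\to\X$ is linear with $AR=I$. Then $\nu:=-aR$ is the only solution of $a+\nu A=0$, and it satisfies $\nu_i\ge0$ and $\nu_ig_i(x)=0$ for $1\le i\le k$.
\end{lemma}

\begin{proof}
We show that
\begin{equation}\label{eq:key}
aw\le\nu\,(y-c(x))\qquad\text{for all }w\in\ker A,\ y\in K.
\end{equation}
By continuity in $y$ we may suppose that $y_1,\dots,y_k>0$. Let $\overline{B}$ be the closed unit ball of $\R^\ell$, and put
\[
v:=w+R(y-c(x)),\qquad x_\theta(u):=x+\theta\bigl(v+R(0,u)\bigr)\quad(u\in\overline{B}).
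\]
By \eqref{eq:unif},
\begin{equation}\label{eq:exp}
c(x_\theta(u))=(1-\theta)\,c(x)+\theta\bigl(y+(0,u)+r_\theta(u)\bigr),
\end{equation}
where $\varepsilon_\theta:=\sup_{\overline{B}}|r_\theta|\to0$ as $\theta\to0+$. Let $\theta>0$ be small. The first $k$ coordinates of \eqref{eq:exp} show that $g_i(x_\theta(u))>0$ for all $i$ and all $u\in\overline{B}$. The last $\ell$ coordinates show that the continuous map
\[
u\mapsto u-\theta^{-1}h(x_\theta(u))
\]
sends $\overline{B}$ into $\varepsilon_\theta\overline{B}\subset\overline{B}$. By Brouwer's theorem it has a fixed point $u_\theta$. Then $h(x_\theta(u_\theta))=0$, so $x_\theta(u_\theta)$ is admissible and $f(x_\theta(u_\theta))-f(x)\le0$. Divide by $\theta$ and let $\theta\to0+$. Since $|u_\theta|\le\varepsilon_\theta\to0$, we get $av\le0$, which is \eqref{eq:key}.

With $y=c(x)$ and $\pm w$, \eqref{eq:key} shows that $a$ vanishes on $\ker A$. This kernel contains the range of $I-RA$, so $a+\nu A=a(I-RA)=0$. Conversely, composing $a+\nu'A=0$ with $R$ gives $\nu'=\nu$. Finally, take $w=0$ and $i\le k$. The choice $y=c(x)+e_i$ gives $\nu_i\ge0$. The choice $y=c(x)-g_i(x)e_i$ gives $\nu_ig_i(x)\le0$, hence $\nu_ig_i(x)=0$.
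\end{proof}

\subsection{Proof of Theorem \ref{th:static}}
{\sf The multipliers.} For $\pi\in P$, put $a(\pi):=D_{H,1}f(\underline{x}(\pi),\pi)$ and $A(\pi):=D_{H,1}c(\underline{x}(\pi),\pi)$. By (A{\sc con}2), no nonzero row vector annihilates the range of $A(\pi_0)$. So $A(\pi_0)$ is onto $\R^m$ and has a linear right inverse $R_0$. By (A{\sc fon}1), the $m\times m$ matrix $A(\pi)R_0$ is continuous in $\pi$. It equals $I$ at $\pi_0$, and is therefore invertible on an open neighborhood $Q\subset P$ of $\pi_0$. For $\pi\in Q$, (A{\sc con}1) allows us to apply Lemma \ref{lem:mult} with $R=R_0(A(\pi)R_0)^{-1}$. Thus the unique vector of multipliers at $\underline{x}(\pi)$ is
\[
\nu(\pi)=-a(\pi)R_0\,\bigl(A(\pi)R_0\bigr)^{-1},
\]
and it is continuous on $Q$.

{\sf Conclusions (i) and (ii).} Fix $p\in Q$ and put $\Lambda:=f+\nu(p)c$. We have $\nu_i(\pi)c_i(\underline{x}(\pi),\pi)=0$ on $Q$ for $1\le i\le m$. If $\nu_i(p)\neq0$, then $\nu_i(\pi)\ne0$ near $p$, and so $c_i(\underline{x}(\pi),\pi)=0$ near $p$. Hence
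\begin{equation}\label{eq:frozen}
V(\pi)=\Lambda(\underline{x}(\pi),\pi)\qquad\text{for all $\pi$ near $p$.}
\end{equation}
Suppose that $f$ and $c$ are Hadamard differentiable at $(\underline{x}(p),p)$, and that $v_\theta:=\theta^{-1}(\underline{x}(p+\theta\varpi)-\underline{x}(p))$ has a limit $v$ as $\theta\to0+$. By \eqref{eq:frozen}, $V(p+\theta\varpi)=\Lambda\bigl((\underline{x}(p),p)+\theta(v_\theta,\varpi)\bigr)$ for small $\theta$. Since $D_{H,1}\Lambda(\underline{x}(p),p)=0$, the definition of the Hadamard differential gives
\begin{equation}\label{eq:env}
D_G^+V(p;\varpi)=D_H\Lambda(\underline{x}(p),p)(v,\varpi)=E(p)\varpi.
\end{equation}
With $p=\pi_0$ this proves (i) and (ii).

{\sf Conclusion (iii).} Now \eqref{eq:env} holds for all $p\in Q$ and $\varpi\in\Y$, and $E:Q\to\Y^*$ is continuous by (A{\sc fon}2). For small $\varpi$, the mean value theorem applied to $s\mapsto V(p+s\varpi)$ gives
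\[
|V(p+\varpi)-V(p)-E(p)\varpi|\le\|\varpi\|\sup_{0\le s\le1}\|E(p+s\varpi)-E(p)\|=o(\|\varpi\|).
\]
So $D_FV=E$ on $Q$. \qed

\subsection{Proof of Corollary \ref{cor:affine}}
Apply the theorem in the normed space $\Sp$ to the variable $x-\underline{x}(\pi_0)$. This translation changes neither the value function nor the differentials. \qed

\begin{remark}\label{rem:brouwer}
Conclusion (i), even in finite dimension, implies that $\overline{B}\subset\R^\ell$ has no continuous retraction onto its boundary, which is a standard equivalent form of Brouwer's theorem. Suppose that $r$ is such a retraction, and extend it by the identity outside $\overline{B}$. On $\R^\ell\times\R$, put $H(u,s):=s^2r(u/s^2)$ for $s\ne0$, and $H(u,0):=u$. Since $|H(u,s)-u|\le2s^2$, the map $H$ is continuous, and its Fr\'echet differential at the origin is $(u,s)\mapsto u$. Moreover $H$ vanishes only at the origin. The problem of maximizing $s$ subject to $H(u,s-\pi)=0$ then satisfies all the conditions of Section 3, with $\underline{x}(\pi)=(0,\pi)$. But $V(\pi)=\pi$, whereas $E(\pi)=0$ whatever the multipliers are.
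\end{remark}

\section{Calculus of Variations}
\subsection{An envelope theorem}
In $(\mathcal{V},\pi)$, we have $T>0$, the set $M\subset\R^n$ is open, $a_0,a_T\in M$, and $L$, $\mathfrak{g}_i$, $\mathfrak{h}_j$ are real functions on $[0,T]\times M\times\R^n\times\Y$. The space $C^1:=C^1([0,T],\R^n)$ has the norm $\|x\|_\infty+\|x'\|_\infty$, and $C^1_{0,0}$ is its closed subspace defined by $x(0)=x(T)=0$. Again the conditions are those of \cite{BY}. The letter $\psi$ stands for each of $L$, $\mathfrak{g}_i$, $\mathfrak{h}_j$, and $[t,\pi]$ abbreviates the argument $(t,x(\pi)(t),x(\pi)'(t),\pi)$.

\smallskip\noindent\underline{\bf Conditions on the solutions.}\\
{\bf (B{\sc sol}1)} $(\mathcal{V},\pi)$ has a solution $x(\pi)$ for each $\pi$ in an open set $P\ni\pi_0$, and $x:P\to C^1$ is continuous at $\pi_0$.\\
{\bf (B{\sc sol}2), (B{\sc sol}2-bis), (B{\sc sol}2-ter)} The map $x:P\to C^1$ satisfies (A{\sc sol}2), (A{\sc sol}2-bis), (A{\sc sol}2-ter), respectively.

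\smallskip\noindent\underline{\bf Conditions on the integrands.}\\
{\bf (B{\sc int}1)} For some $\rho>0$, some integrable $\xi:[0,T]\to\R_+$ and every $t$, the function $\psi(t,\cdot)$ is $\xi(t)$-Lipschitz on $B(x(\pi_0)(t),\rho)\times B(x(\pi_0)'(t),\rho)\times B(\pi_0,\rho)$.\\
{\bf (B{\sc int}2)} $\psi$ is continuous on $[0,T]\times M\times\R^n\times P$, and $D_{H,(2,3,4)}\psi[t,\pi]$ exists for every $(t,\pi)\in[0,T]\times P$.\\
{\bf (B{\sc int}3)} For every $t$, $D_{H,(2,3)}\psi[t,\pi]$ is continuous in $\pi\in B(\pi_0,\rho)$.\\
{\bf (B{\sc int}3-bis)} For every $t$, $D_{H,(2,3,4)}\psi[t,\pi]$ is continuous in $\pi\in B(\pi_0,\rho)$.

\smallskip\noindent\underline{\bf Condition on the constraints alone.}\\
{\bf (B{\sc con})} If $\phi=\sum_i\lambda_i\mathfrak{g}_i+\sum_j\mu_j\mathfrak{h}_j$ with $(\lambda,\mu)\in\R^m\setminus\{0\}$, then there is no constant $b\in\R^{n*}$ for which the Euler equation
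\begin{equation}\label{eq:euler}
D_{H,3}\phi[t,\pi_0]=\int_0^tD_{H,2}\phi[s,\pi_0]\,ds+b
\end{equation}
holds for almost every $t\in[0,T]$.

\begin{theorem}[Envelope Theorem]\label{th:var}
Assume {\rm (B{\sc sol}1), (B{\sc int}1), (B{\sc int}2), (B{\sc int}3)} and {\rm (B{\sc con})}. For $\pi$ in an open neighborhood $Q$ of $\pi_0$, the multipliers $\lambda_i(\pi)$, $\mu_j(\pi)$ of $(\mathcal{V},\pi)$ at $x(\pi)$ exist, are unique, and depend continuously on $\pi$. Set
\begin{align*}
E(\pi)\varpi:={}&\int_0^TD_{H,4}L[t,\pi]\varpi\,dt+\sum_{i=1}^k\lambda_i(\pi)\int_0^TD_{H,4}\mathfrak{g}_i[t,\pi]\varpi\,dt\\
&+\sum_{j=1}^\ell\mu_j(\pi)\int_0^TD_{H,4}\mathfrak{h}_j[t,\pi]\varpi\,dt.
\end{align*}
\begin{itemize}
\item[{\bf (I)}] Under {\rm (B{\sc sol}2)}, $D_G^+V(\pi_0;\varpi)$ exists and equals $E(\pi_0)\varpi$.
\item[{\bf (II)}] Under {\rm (B{\sc sol}2-bis)}, $D_GV(\pi_0)$ exists and equals $E(\pi_0)$.
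\item[{\bf (III)}] Under {\rm (B{\sc sol}2-ter)} and {\rm (B{\sc int}3-bis)}, $V$ is Fr\'echet $C^1$ on $Q$ and $D_FV=E$.
\end{itemize}
\end{theorem}

In \cite{BY}, conclusion (III) also requires (B{\sc int}4), the Borel measurability of $t\mapsto D_{H,(2,3,4)}\psi[t,\pi]$ as a map into the dual space.

For the rest of the section we work under the assumptions of the theorem. We take $\rho$ so small that $B(\pi_0,\rho)\subset P$ and $B(x(\pi_0)(t),\rho)\subset M$ for all $t$, and we put $U:=B(x(\pi_0),\rho)\times B(\pi_0,\rho)\subset C^1\times\Y$. By (B{\sc sol}1), $(x(\pi),\pi)\in U$ for all $\pi$ in an open neighborhood $P_0$ of $\pi_0$.

\subsection{Integral functionals}
\begin{lemma}\label{lem:int}
The functional $I_\psi(x,\pi):=\int_0^T\psi(t,x(t),x'(t),\pi)\,dt$ is Lipschitz on $U$. For $\pi\in P_0$ it is Hadamard differentiable at $(x(\pi),\pi)$, with
\begin{equation}\label{eq:int}
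D_HI_\psi(x(\pi),\pi)(z,\varpi)=\int_0^TD_{H,(2,3,4)}\psi[t,\pi]\,(z(t),z'(t),\varpi)\,dt.
\end{equation}
The map $\pi\mapsto D_{H,1}I_\psi(x(\pi),\pi)$ is continuous on $P_0$. Under {\rm (B{\sc int}3-bis)}, so is $\pi\mapsto D_HI_\psi(x(\pi),\pi)$.
\end{lemma}

\begin{proof}
By (B{\sc int}1), $I_\psi$ is $\|\xi\|_{L^1}$-Lipschitz on $U$, and $d_\pi(t):=D_{H,(2,3,4)}\psi[t,\pi]$ has norm at most $\xi(t)$ for $\pi\in P_0$. Let $\theta_q\to0+$ and $(z_q,\varpi_q)\to(z,\varpi)$ in $C^1\times\Y$. For large $q$, the corresponding difference quotient of $I_\psi$ is the integral of a difference quotient of $\psi$, which is continuous in $t$ and bounded in absolute value by $\xi(t)\sup_q\|(z_q,\varpi_q)\|$. By (B{\sc int}2), these quotients converge for every $t$ to the integrand of \eqref{eq:int}, which is therefore Borel. Dominated convergence gives \eqref{eq:int}, whose right-hand side is a linear form of norm at most $\|\xi\|_{L^1}$.

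Now let $\pi_q\to\pi$ in $P_0$, and put $\Delta_q:=D_HI_\psi(x(\pi_q),\pi_q)-D_HI_\psi(x(\pi),\pi)$. Choose $(z_q,\varpi_q)$ of norm at most $1$ such that
\[
\tfrac12\|\Delta_q\|\le\Delta_q(z_q,\varpi_q)=\int_0^T\bigl(d_{\pi_q}(t)-d_\pi(t)\bigr)(z_q(t),z_q'(t),\varpi_q)\,dt.
\]
These scalar integrands are Borel and dominated by $2\xi$. Under (B{\sc int}3-bis) they tend to $0$ for every $t$, so $\|\Delta_q\|\to0$. For $D_{H,1}I_\psi$ the same argument applies with $\varpi_q=0$, and then (B{\sc int}3) is enough.
\end{proof}

\subsection{Euler equation}
\begin{lemma}\label{lem:indep}
The forms $D_{H,1}I_{\mathfrak{g}_i}(x(\pi_0),\pi_0)$, $D_{H,1}I_{\mathfrak{h}_j}(x(\pi_0),\pi_0)$ are linearly independent on $C^1_{0,0}$.
\end{lemma}

\begin{proof}
Suppose that their combination with coefficients $(\lambda,\mu)$ vanishes on $C^1_{0,0}$. Put $\phi:=\sum_i\lambda_i\mathfrak{g}_i+\sum_j\mu_j\mathfrak{h}_j$, $\alpha(t):=D_{H,2}\phi[t,\pi_0]$ and $\beta(t):=D_{H,3}\phi[t,\pi_0]$. The coordinates of $\alpha$ and $\beta$ are integrable, being pointwise limits of continuous difference quotients dominated by a multiple of $\xi$. By \eqref{eq:int} and an integration by parts,
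\[
0=\int_0^T(\alpha z+\beta z')\,dt=\int_0^T\Bigl(\beta(t)-\int_0^t\alpha(s)\,ds\Bigr)z'(t)\,dt\qquad(z\in C^1_{0,0}).
\]
The du Bois-Reymond lemma, applied to each coordinate, yields \eqref{eq:euler}. Hence $(\lambda,\mu)=0$ by (B{\sc con}).
\end{proof}

\subsection{Proof of Theorem \ref{th:var}}
We apply Corollary \ref{cor:affine} to the functionals $I_L$, $I_{\mathfrak{g}_i}$, $I_{\mathfrak{h}_j}$, with $P_0$ in place of $P$; parameters outside $P_0$ play no role. Here $\Sp:=C^1_{0,0}$, $\A:=x(\pi_0)+\Sp$, and $\G$ is the open subset of $\A$ formed by the curves with values in $M$. As $\Sp$ is closed, it contains every directional derivative of $\pi\mapsto x(\pi)$. So each condition (B{\sc sol}) gives the corresponding condition (A{\sc sol}). Lemma \ref{lem:int} gives (A{\sc fon}1) and (A{\sc con}1), and also (A{\sc fon}2) under (B{\sc int}3-bis). Lemma \ref{lem:indep} gives (A{\sc con}2). By \eqref{eq:int} with $z=0$, the two definitions of $E(\pi)$ agree, and (i)--(iii) become (I)--(III). \qed

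\end{document}
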